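# Existence of Optimal Processes in One-Sector Growth Models without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-sector optimal growth problem with irreversible investment, labor growth rate $\sigma$ and discount rate $\lambda$. The utility function is only assumed to be continuous. The production function $\phi$ is continuous, positive and of at most linear growth. We prove that the problem is solvable for all finite horizons and all feasible endpoint conditions if and only if an explicit function of one variable has no *chattering level*. When that function is piecewise monotone, these levels are its strict local maximum points. For strictly increasing $\phi$, we then show that the finite horizon free-endpoint problem is solvable for all continuous nondecreasing utilities, initial stocks and horizons if and only if $\phi(k)-(\sigma+\lambda)k$ is nondecreasing on each interval where $\phi(k)>\sigma k$. In the AK model this fails exactly when $\sigma<A<\sigma+\lambda$.

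## 1. Introduction

The theory of optimal saving goes back to Ramsey [16], Cass [2] and Koopmans [14]. Before optimality conditions can be used to find the best plan, one needs to know that a best plan exists. The usual existence theorems, such as those of Cesari [7, Chapter 9], Romer [18] and Huong [11], rely on concavity with respect to the control. They allow the nonconcave production functions studied by Skiba [20] and by Askenazy and Le Van [1]. They do not allow the nonconcave utility functions that arise from subsistence needs or indivisible goods. With such a utility, ever faster alternation between high and low consumption may improve on every plan. This phenomenon, called chattering, is familiar from models of advertising and investment [8, 19].

Existence without convexity has a long history in the calculus of variations. The theorems of Cellina and Colombo [5] and Raymond [17] admit time-dependent integrands, but impose structural conditions on the dependence on the state. The closest results to ours concern scalar autonomous integrals, which correspond to undiscounted problems. Fusco, Marcellini and Ornelas [9] and Ornelas [15] showed, for special classes of integrands, that convexity is needed only at zero velocity. Celada and Perrotta [4] treated general integrands. Under a one-sided monotonicity assumption in the state variable, they identified strict local extrema at zero velocity as the obstruction to existence. We know of no necessary and sufficient condition that covers discounting and arbitrary continuous data.

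Our starting point is the paper of Huong, Yao and Yen [12] on the finite horizon AK model with linear utility. They proved that it is optimal to save nothing if the total factor productivity $A$ is below $\sigma+\lambda$. They called an economy *weak* if $A<\sigma+\lambda$ and *strong* if $A>\sigma+\lambda$, and suggested that the two kinds may behave very differently. The strong case with linear utility was solved in [13].

This paper settles the existence question for the general model formulated in [11, 12], with continuous data and a positive production function of at most linear growth. The barrier $A=\sigma+\lambda$ turns out to govern the existence of optimal processes as well as their form. The main results are the following.

- Theorem 4.6 gives a necessary and sufficient condition for the solvability of each single problem, in terms of its relaxation. It also gives an explicit condition on the data that is necessary and sufficient for solvability under all finite horizons and feasible endpoint conditions.
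- Theorem 5.3 determines the strictly increasing production functions for which every continuous nondecreasing utility admits an optimal process. Among AK economies with $A>\sigma$, they are those with $A\ge\sigma+\lambda$.
- Theorem 5.6 shows that, for $\lambda>0$, a continuous nondecreasing utility admits an optimal process in every economy only if it is concave. This is a converse to the existence theorem of [11].

The counterexamples in the last two theorems have a free terminal stock, as in [11, 12].

The proofs rest on the fact that, wherever a relaxed solution mixes two controls, its speed can be changed within the mixed range at no cost, even under discounting. Changes of time have been used for autonomous problems in [6, 9, 15]. Our function of one variable comes from the integration by parts that is customary for most rapid approach paths [21].

Section 2 describes the model. Section 3 introduces the relaxed problem and the chattering levels. The existence criterion is proved in Section 4 and applied to weak and strong economies in Section 5.

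## 2. Growth models without concavity

We write $\mathbb R_+=[0,\infty)$ and $x^-=\max\{-x,0\}$. The Lebesgue measure of a set $E$ is $|E|$, and its indicator function is $\mathbf 1_E$.

Let $k(t)$ be the capital-to-labor ratio and $s(t)$ the propensity to save. The labor growth rate $\sigma>0$ and the discount rate $\lambda\ge0$ are fixed. The per capita production function $\phi$ and the utility function $\omega$ are always assumed to satisfy the following conditions.

**(A1)** $\phi:\mathbb R_+\to\mathbb R_+$ is continuous, and there is $a>0$ such that $0<\phi(k)\le a(1+k)$ for all $k>0$.

**(A2)** $\omega:\mathbb R_+\to\mathbb R$ is continuous.

Given $k_0>0$, $T>0$ and a closed set $C\subset\mathbb R_+$, the problem $(GP)$ is to maximize
$$
\int_0^T\omega\big[(1-s(t))\phi(k(t))\big]e^{-\lambda t}\,dt \tag{2.1}
$$
over absolutely continuous $k\ge0$ and measurable $s$ such that
$$
\dot k=s\phi(k)-\sigma k\ \text{ a.e.},\qquad 0\le s\le1\ \text{ a.e.},\qquad k(0)=k_0,\qquad k(T)\in C. \tag{2.2}
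$$
The *free-endpoint* case $C=\mathbb R_+$ is the problem of [11, 12]. Terminal requirements on the stock are standard in turnpike theory [3]. A triple $(k_0,T,C)$ for which (2.2) has a solution is called an *instance*.

We also admit instances with $T=\infty$ and no terminal constraint, provided that the next condition holds.

**(A3)** $\lambda>0$, and there is a function $m$ with $\int_0^\infty m(t)e^{-\lambda t}dt<\infty$ such that $|\omega(c)|\le m(t)$ for every trajectory $k$ from $k_0$, every $t\ge0$ and every $c\in[0,\phi(k(t))]$.

For $\lambda>0$, this is true if $\omega$ is bounded or if $\phi(k)\le\sigma k$ for all large $k$. For comparison, we recall the known existence theorem.

**Theorem 2.1** (see [11, Theorem 3.1]). *If $\omega$ is concave, then every free-endpoint instance with $T<\infty$ has a global solution.*

It is convenient to eliminate the control. For $k>0$ put
$$
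\gamma(k)=\phi(k)-\sigma k,\qquad V(k)=[-\sigma k,\gamma(k)],\qquad L(k,v)=\omega(\gamma(k)-v)\quad(v\in V(k)).
$$
An *arc* is a positive, locally Lipschitz function $k$ on a subinterval of $\mathbb R_+$ with $\dot k\in V(k)$ a.e. Its payoff is
$$
J(k)=\int e^{-\lambda t}L(k,\dot k)\,dt,
$$
where the integral is taken over the domain of $k$. An arc on $[0,T]$ is *feasible* if it meets the endpoint conditions in (2.2). Every trajectory of (2.2) satisfies
$$
k_0e^{-\sigma t}\le k(t)\le(1+k_0)e^{at}. \tag{2.3}
$$
Since $s=(\dot k+\sigma k)/\phi(k)$, solving $(GP)$ amounts to maximizing $J$ over the feasible arcs.

## 3. The relaxed problem

Let $\widehat\omega_y$ be the least concave majorant of $\omega$ on $[0,y]$, and set
$$
\widehat L(k,v)=\widehat\omega_{\phi(k)}(\gamma(k)-v).
$$
Thus $\widehat L(k,\cdot)$ is the least concave majorant of $L(k,\cdot)$ on $V(k)$. The majorant of $\omega$ depends on $k$ because consumption cannot exceed output.

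We use some elementary facts. The least concave majorant of a continuous function on a segment is continuous. It agrees with the function at both ends, and it is affine on each interval where it is strictly larger. Taking majorants is also nonexpansive in the supremum norm. Applying these facts in the variable $s\in[0,1]$, we see that $\widehat L$ is jointly continuous and that
$$
O=\{(k,v): k>0,\ v\in V(k),\ \widehat L(k,v)>L(k,v)\}
$$
is open in $\mathbb R^2$.

For $(k,v)\in O$, the component of $\{w:(k,w)\in O\}$ containing $v$ is called the *mixing interval* of $(k,v)$. The function $\widehat L(k,\cdot)$ is affine on its closure, and $\widehat L=L$ at its endpoints. These endpoints are semicontinuous, hence Borel, functions of $(k,v)$.

Define $\widehat J$ by replacing $L$ with $\widehat L$ in $J$. A *relaxed solution* is a feasible arc that maximizes $\widehat J$. An arc is *pure* if $(k,\dot k)\notin O$ a.e., or equivalently if $J(k)=\widehat J(k)$. The next lemma is classical.

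**Lemma 3.1.** *Every instance has a relaxed solution. If $T<\infty$, the relaxed solutions form a compact set in the uniform norm.*

*Proof.* Put $\widehat L(k,v)=-\infty$ for $v\notin V(k)$. The function $H(k,p)=\max_{v\in V(k)}\{L(k,v)+pv\}$ is continuous, and
$$
\widehat L(k,v)=\inf_{p\in\mathbb Q}\{H(k,p)-pv\}.
$$
Let $T<\infty$. By monotone convergence, every positive Lipschitz function $k$ satisfies
$$
\widehat J(k)=\inf_{p\in L^\infty}\int_0^Te^{-\lambda t}\big[H(k,p)-p\dot k\big]dt .
$$
Hence $\widehat J$ is upper semicontinuous along equi-Lipschitz sequences that converge uniformly to a positive function. In particular, a uniform limit of feasible arcs has $\widehat J>-\infty$, so it is a feasible arc. Both claims now follow from (2.3) and the Arzelà–Ascoli theorem. For $T=\infty$, use a diagonal subsequence and the uniform bound on the tails given by (A3). $\square$

An arc on a compact interval is called *extremal* if it maximizes $\widehat J$ among the arcs on that interval with the same end values. The restriction of a relaxed solution, or of an extremal arc, to a compact subinterval is extremal.

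We now introduce the function that decides existence. Consider the open set
$$
D=\{k>0:(k,0)\in O\}=\{k>0:\gamma(k)>0,\ \widehat\omega_{\phi(k)}(\gamma(k))>\omega(\gamma(k))\}.
$$
It consists of the stocks that are better maintained by mixing two consumption rates than by consuming the constant amount $\gamma(k)$. For $k\in D$, let $(v_-(k),v_+(k))$ be the mixing interval of $(k,0)$, and put
$$
\ell(k)=\widehat\omega_{\phi(k)}(\gamma(k)),\qquad q(k)=\widehat\omega_{\phi(k)}'(\gamma(k)),\qquad \Delta(k,v)=\ell(k)-q(k)v-\widehat L(k,v).
$$
By concavity $\Delta\ge0$, and $\Delta(k,v)=0$ for $v\in[v_-(k),v_+(k)]$.

For each compact interval $U\subset D$ there is $\varepsilon>0$ with $U\times[-\varepsilon,\varepsilon]\subset O$. We call $(U,\varepsilon)$ a *window*. On $U$ we have $q(k)=[\widehat L(k,0)-\widehat L(k,\varepsilon)]/\varepsilon$, so $q$ is continuous. On each component of $D$ define, up to an additive constant,
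$$
\Psi(k)=\ell(k)-\lambda\int^k q(x)\,dx. \tag{3.1}
$$

Once a level $\bar k\in D$ is fixed, we write
$$
G(k)=\Psi(k)-\Psi(\bar k),\qquad Q(k)=\int_{\bar k}^kq(x)\,dx .
$$
Let $k$ be an arc on $[t_1,t_2]$ with values in $D$ and $k(t_1)=\bar k$. Integration by parts gives
$$
\widehat J(k)-\widehat J(\bar k)=\int_{t_1}^{t_2}e^{-\lambda t}\big[G(k)-\Delta(k,\dot k)\big]dt-e^{-\lambda t_2}Q(k(t_2)). \tag{3.2}
$$
Here and below, $\bar k$ also denotes the constant arc on the interval in question.

**Definition 3.2.** A point $\bar k\in D$ is a *chattering level* if there are $M,\delta>0$ such that
$$
G(k)<M\left|\int_{\bar k}^kG(x)^-\,dx\right|\qquad\text{whenever }0<|k-\bar k|\le\delta. \tag{3.3}
$$

**Definition 3.3.** An arc $k$ *lingers* at time $t$ if $k(t)\in D$ and $v_-(k(t))<\dot k(t)<v_+(k(t))$.

**Remark 3.4.** Every strict local maximum point of $\Psi$ is a chattering level. If $\Psi\ge\Psi(\bar k)$ on a one-sided neighborhood of $\bar k$, then $\bar k$ is not a chattering level. So for piecewise monotone $\Psi$ the chattering levels are exactly the strict local maximum points.

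In general the two notions differ. For $\omega(c)=\min\{c,1\}^2$, one has $\Psi(k)=\phi(k)-(\sigma+\lambda)k$, up to a constant, on any interval where $0<\gamma<1<\phi$. Hence $\Psi$ can locally be minus the distance to a Cantor set. Every point of that set is then a chattering level, and none is a strict local maximum point.

## 4. Existence of optimal processes

Let $k$ be an extremal arc on $[t_1,t_2]$. Denote by $E$ the set of $t\in(t_1,t_2)$ at which $\dot k(t)$ exists and $(k(t),\dot k(t))\in O$. For $t\in E$, let $(v_1(t),v_2(t))$ be the corresponding mixing interval, and write
$$
\widehat L(k(t),v)=\alpha(t)+\beta(t)v,\qquad v\in[v_1(t),v_2(t)].
$$
All these functions are measurable. Put
$$
E_0=\{t\in E:v_1(t)\le0\le v_2(t)\}.
$$

A *retiming* of $k$ consists of a bounded measurable function $\mu\ge0$, a number $d\ge0$ and, if $d>0$, a time $\bar t\in E_0$. We require that
$$
\mu=1\ \text{ off }E,\qquad \mu v_1\le\dot k\le\mu v_2\ \text{ on }E,\qquad \int_{t_1}^{t_2}\mu\,dt+d=t_2-t_1. \tag{4.1}
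$$
Set
$$
h(t)=t_1+\int_{t_1}^t\mu\,d\tau+d\,\mathbf 1_{\{t>\bar t\}}.
$$
By (4.1), $|\dot k|\le B\mu$ a.e. for some constant $B$. Therefore the formulas
$$
\tilde k(h(t))=k(t),\qquad \tilde k=k(\bar t)\ \text{ on }[h(\bar t),h(\bar t)+d]
$$
define a Lipschitz function $\tilde k$ on $[t_1,t_2]$ with the same end values as $k$. The interval $[h(\bar t),h(\bar t)+d]$, present only if $d>0$, is called the *pause*.

The map $h$ sends null sets, and the set $\{\mu=0\}$, to null sets. So almost every point outside the pause has the form $h(t)$ with $\mu(t)>0$, and the derivative of $\tilde k$ there is $\dot k(t)/\mu(t)$. Thus $\tilde k$ is an arc. It visits the same levels as $k$, in the same order.

**Lemma 4.1.** *There is a null set $Z\subset E$ such that $\widehat J(\tilde k)=\widehat J(k)$ for every retiming with $d=0$ or $\bar t\notin Z$.*

*Proof.* Put $\alpha=0$ off $E$. Where $\mu>0$ we have
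$$
\mu\widehat L(k,\dot k/\mu)=\widehat L(k,\dot k)+(\mu-1)\alpha .
$$
Where $\mu=0$, the right-hand side vanishes because $\dot k=0$. Also, $\widehat L(k(\bar t),0)=\alpha(\bar t)$. A change of variables gives
$$
\widehat J(\tilde k)=\int_{t_1}^{t_2}e^{-\lambda h}\big[\widehat L(k,\dot k)+(\mu-1)\alpha\big]dt+\alpha(\bar t)\int_{h(\bar t)}^{h(\bar t)+d}e^{-\lambda\tau}d\tau , \tag{4.2}
$$
where the integrands are bounded and the last term is absent if $d=0$.

Introduce
$$
\zeta(t)=\int_0^{h(t)-t}e^{-\lambda\tau}d\tau. \tag{4.3}
$$
Then $\zeta(t_1)=\zeta(t_2)=0$, and
$$
e^{-\lambda h}=e^{-\lambda t}(1-\lambda\zeta),\qquad e^{-\lambda h}(\mu-1)=e^{-\lambda t}\dot\zeta\quad\text{a.e.}
$$
The jump of $\zeta$ at $\bar t$ is $e^{\lambda\bar t}$ times the last integral in (4.2). Hence $d\zeta$ is a signed measure concentrated on $E$, with total mass zero. By (4.2) and Fubini's theorem,
$$
\widehat J(\tilde k)-\widehat J(k)=\int_ER\,d\zeta,\qquad R(t):=e^{-\lambda t}\alpha(t)-\lambda\int_t^{t_2}e^{-\lambda\tau}\widehat L(k,\dot k)\,d\tau. \tag{4.4}
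$$
It therefore suffices to prove that $R$ is a.e. constant on $E$. This is a form of the Du Bois-Reymond condition.

Suppose that it is not. Then there are disjoint sets $E',E''\subset E$ of equal positive measure, on which $(k,\dot k)$ stays in a compact subset of $O$, such that $\int_{E'}R\,dt>\int_{E''}R\,dt$. For small $\eta>0$, put
$$
\zeta(t)=\eta\int_{t_1}^t(\mathbf 1_{E'}-\mathbf 1_{E''})\,d\tau
$$
and determine $h$ from (4.3). The function $\mu=\dot h=1+\dot\zeta/(1-\lambda\zeta)$ equals $1$ off $E'\cup E''$ and is uniformly close to $1$. Moreover, $h$ fixes $t_1$ and $t_2$. So (4.1) holds with $d=0$. By (4.4), $\widehat J(\tilde k)>\widehat J(k)$, which contradicts the extremality of $k$. $\square$

**Lemma 4.2.** *Let $k$ be an extremal arc.*

(a) *If $|E_0|=0$, then some retiming of $k$ yields a pure extremal arc.*

(b) *If $|E_0|>0$, then for a.e. $\bar t\in E_0$ some retiming yields an extremal arc that pauses at the level $k(\bar t)$ for a positive time and is pure outside the pause.*

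*Proof.* We may assume $|E|>0$. On $E$ define
$$
\mu_1=\begin{cases}\dot k/v_2&\text{if }\dot k>0,\\ 0&\text{if }\dot k=0,\\ \dot k/v_1&\text{if }\dot k<0.\end{cases}
$$
Then $0\le\mu_1<1$, so $d_0:=\int_E(1-\mu_1)\,dt>0$. For (b), take $\mu=\mu_1$ on $E$, $d=d_0$ and $\bar t\in E_0\setminus Z$.

For (a), note that $v_1$, $\dot k$ and $v_2$ are nonzero and have the same sign a.e. on $E$. The two ratios $\dot k/v_1$ and $\dot k/v_2$ are then $\mu_1$ and a finite number $\mu_2>1$. Hence $\int_E(\mu_2-\mu_1)\,dt>d_0$. By monotone convergence, the same inequality holds over $E\cap\{\mu_2\le N\}$ for some $N$. Intersecting this set with a suitable interval $[t_1,t']$, we obtain a set $F$ with
$$
\int_F(\mu_2-\mu_1)\,dt=d_0 .
$$
Take $\mu=\mu_2$ on $F$, $\mu=\mu_1$ on $E\setminus F$, and $d=0$.

In both cases (4.1) holds. Wherever $t\in E$ and $\mu(t)>0$, the new velocity $\dot k/\mu$ is an endpoint of the mixing interval. So $\tilde k$ is pure outside the pause, and it is extremal by Lemma 4.1. $\square$

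A pause at a level outside $D$ is itself pure. The next lemma replaces a pause at a level in $D$ by small cycles.

**Lemma 4.3.** *Let $W\subset D$ be a nondegenerate compact interval having $\bar k$ as an endpoint, and let $0\le t_1<t_2$. There is a pure arc $k:[t_1,t_2]\to W$ with $k(t_1)=k(t_2)=\bar k$ and*
$$
J(k)-\widehat J(\bar k)=\int_{t_1}^{t_2}e^{-\lambda t}G(k(t))\,dt. \tag{4.5}
$$

*Proof.* On $W$ the functions $v_+$ and $-v_-$ are Borel, positive, bounded and bounded away from zero. The primitives of $1/v_\pm$ are therefore bi-Lipschitz, and their inverses solve $\dot k=v_\pm(k)$ a.e.

Travel from $\bar k$ to $x\in W$ and back, using $v_+$ on the way up and $v_-$ on the way down. This takes the time
$$
\left|\int_{\bar k}^x\left(\frac1{v_+(z)}-\frac1{v_-(z)}\right)dz\right|,
$$
which assumes all sufficiently small positive values as $x$ varies. For a large integer $n$, choose $x$ so that this time is $(t_2-t_1)/n$, and make the trip $n$ times. The resulting arc is pure, and $\Delta(k,\dot k)=0$ a.e. Formula (4.5) follows from (3.2). $\square$

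**Lemma 4.4.** *In every instance, $\sup J=\max\widehat J$ over the feasible arcs. Consequently, the global solutions of $(GP)$ are exactly the pure relaxed solutions.*

*Proof.* Let $T<\infty$, and apply Lemma 4.2 to a relaxed solution. If the new arc pauses at a level in $D$, replace the pause by the arc of Lemma 4.3. This gives a pure feasible arc, and the loss tends to zero as $W$ shrinks. If $T=\infty$, do the same on each interval $[j,j+1]$ with a loss of at most $2^{-j}\eta$, where $\eta>0$ is arbitrary. The last assertion follows from $L\le\widehat L$. $\square$

**Lemma 4.5.** *Suppose that $\bar k\in D$ and that the constant arc $\bar k$ is extremal on $[t_1,t_2]$, where $t_1<t_2$. Then either $\bar k$ is a chattering level, or $\Psi$ is constant on a one-sided neighborhood of $\bar k$.*

*Proof.* Take a window $(U,\varepsilon)$ with $U=[\bar k-\delta,\bar k+\delta]$ and $\delta\le\varepsilon(t_2-t_1)/4$. Write
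$$
P(x)=\left|\int_{\bar k}^xG(z)^-\,dz\right|.
$$
Let $x\in U$ satisfy $G(x)>0$. Consider the arc that moves from $\bar k$ to $x$ at speed $\varepsilon$, waits there, and returns at speed $\varepsilon$ so as to arrive at time $t_2$. Along it $\Delta=0$. Extremality and (3.2) give
$$
0\ge\tfrac12(t_2-t_1)e^{-\lambda t_2}G(x)-\tfrac2\varepsilon P(x).
$$
Thus there is $M_0>0$ with $G\le M_0P$ on all of $U$.

If $P>0$ on $U\setminus\{\bar k\}$, then (3.3) holds with $M=2M_0$. Otherwise $P(x)=0$ for some $x\ne\bar k$. Between $\bar k$ and $x$ we then have $0\le G\le M_0P=0$. $\square$

We can now prove the existence criterion.

**Theorem 4.6.** *Assume* (A1) *and* (A2).

(a) *An instance of $(GP)$, with $T<\infty$ or with $T=\infty$ and* (A3), *has a global solution if and only if some relaxed solution lingers at chattering levels only on a null set of times. In particular, if there is no chattering level, then every instance has a global solution.*

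(b) *If $\bar k$ is a chattering level, then the instance with $k_0=\bar k$ and $C=\{\bar k\}$ has no global solution for any sufficiently small $T>0$.*

*Consequently, all finite horizon instances are solvable if and only if there is no chattering level.*

*Proof.* (a) By Lemma 4.4, a global solution is a pure relaxed solution, so it lingers almost nowhere.

Conversely, let $k$ be a relaxed solution with the stated property. It suffices to replace the restriction of $k$ to any compact interval by a pure extremal arc with the same end values. We then do this on $[0,T]$ if $T<\infty$, and on every $[j,j+1]$ if $T=\infty$.

If $|E_0|=0$, use Lemma 4.2(a). Suppose that $|E_0|>0$. Whenever $t\in E_0$ and $k(t)\in D$, the number $0$ cannot be an endpoint of $(v_1(t),v_2(t))$, so $k$ lingers at $t$. We can therefore choose $\bar t$ in Lemma 4.2(b) so that $\bar k=k(\bar t)$ is not a chattering level.

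If $\bar k\notin D$, the retimed arc is pure. If $\bar k\in D$, apply Lemma 4.5 to the pause. It gives a one-sided neighborhood $W$ of $\bar k$ on which $G=0$. By Lemma 4.3, the pause can be replaced by a pure arc without loss.

(b) Choose $M$ and $\delta$ as in (3.3), with $U=[\bar k-\delta,\bar k+\delta]\subset D$. Let $B$ bound $|v|$ for $k\in U$ and $v\in V(k)$. Take any $T>0$ such that
$$
BT<\delta,\qquad MBT<e^{-\lambda T}.
$$
All feasible arcs then stay in $U$.

Let $k$ be a nonconstant feasible arc, and put $S=\int_0^TG(k(t))^-dt$. Every level $x$ visited by $k$ satisfies
$$
\left|\int_{\bar k}^xG(z)^-dz\right|\le BS .
$$
By (3.3), $G(x)<MBS$ at every visited level $x\ne\bar k$. If $S$ were zero, $G$ would be negative at these levels, contrary to the definition of $S$. Hence $S>0$, and (3.2) yields
$$
J(k)-\widehat J(\bar k)\le\int_0^Te^{-\lambda t}G(k(t))\,dt\le\big(MBT-e^{-\lambda T}\big)S<0 .
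$$
The constant arc also satisfies $J(\bar k)<\widehat J(\bar k)$, because $\bar k\in D$. Since $\sup J\ge\widehat J(\bar k)$ by Lemma 4.4, the supremum is not attained. $\square$

The same construction gives information on the shape of a solution. The exchange of translated arcs used below is a familiar device in one-dimensional problems; compare [10].

**Theorem 4.7.** *Suppose that there is no chattering level and that $\Psi$ is constant on no nondegenerate interval. Then every instance with $T<\infty$ has a global solution that is monotone on $[0,t^*]$ and on $[t^*,T]$ for some $t^*\in[0,T)$. If $C=\mathbb R_+$ and $\omega$ is strictly increasing, one can take it nondecreasing on the first interval and nonincreasing on the second.*

*Proof.* By Lemma 3.1, there is a relaxed solution $k$ that maximizes $\int_0^Tk\,dt$ among all relaxed solutions. Suppose that $\tau_1<\tau_2$ are interior local extremum points of $k$, not necessarily strict. For small $\theta>0$, the function $k(t+\theta)-k(t)$ has a zero in each interval $[\tau_i-\theta,\tau_i]$.

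We claim that it vanishes between these zeros. Otherwise it has a strict constant sign on some interval $(u_1,u_2)$ and vanishes at both ends. The arcs $k(\cdot)$ and $k(\cdot+\theta)$ on $[u_1,u_2]$ have the same end values. Both are extremal, since translation in time multiplies $\widehat J$ by a positive constant. So they have the same relaxed payoff. Replacing the lower piece of $k$ by a translate of the upper one gives a relaxed solution with a larger integral, which is impossible.

As $\theta$ is arbitrarily small, $k$ is constant on $[\tau_1,\tau_2]$. Thus $k$ is constant on the convex hull of its interior local extremum points and monotone on either side of that hull. If there are no such points, $k$ is monotone throughout. Retiming preserves the division into two monotone pieces. By Lemma 4.5 and our assumptions, a pause produced by Lemma 4.2 cannot be at a level in $D$. So the retimed arc is a global solution.

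Finally, let $C=\mathbb R_+$ and let $\omega$ be strictly increasing. Suppose that a global solution $k$ is nondecreasing near $T$. Its utility on $[T-\theta,T]$ is then at most $\omega(\gamma(k(T)))+o(1)$ as $\theta\to0$. Saving nothing on that interval yields the larger utility $\omega(\phi(k(T)))+o(1)$, a contradiction. Hence the second piece is nonincreasing. If the first piece is also nonincreasing, take $t^*=0$. $\square$

**Remark 4.8.** Part (b) of Theorem 4.6 uses a terminal constraint. For free-endpoint instances, the exact criterion is the one in part (a). We do not claim that every chattering level causes nonexistence in some free-endpoint instance.

**Remark 4.9.** The proof of Theorem 4.6 uses no property of $L$ other than continuity. It therefore applies to a continuous utility $\omega(k,c)$ that also depends on the stock. One takes $\ell(k)=\widehat L(k,0)$ and $q(k)=-\partial_v\widehat L(k,0)$.

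## 5. Weak and strong economies

In this section $\omega$ is nondecreasing. Put
$$
g(k)=\phi(k)-(\sigma+\lambda)k .
$$
In the neoclassical model, the maximum point of $g$ is the modified golden rule stock.

**Lemma 5.1.** *One has $q>0$ on $D$. If $g$ is nondecreasing (resp., strictly increasing) on an interval contained in $D$, then so is $\Psi$.*

*Proof.* For $k\in D$,
$$
\ell(k)-q(k)v_+(k)=L(k,v_+(k))\le L(k,0)<\ell(k).
$$
Since $v_+(k)>0$, this gives $q(k)>0$.

Let $([k_1,k_2],\varepsilon)$ be a window on which $g$ is nondecreasing. Then $\phi$ and $\gamma$ are nondecreasing there too. Take $x<x'$ in $[k_1,k_2]$ with $\gamma(x')-\gamma(x)\le\varepsilon$. Enlarging the interval can only raise a concave majorant, so
$$
\ell(x')=\widehat\omega_{\phi(x')}(\gamma(x'))\ge\widehat\omega_{\phi(x)}(\gamma(x'))=\ell(x)+q(x)\big[\gamma(x')-\gamma(x)\big].
$$
Summing over partitions whose mesh tends to zero, we get $\ell(k_2)-\ell(k_1)\ge\int_{k_1}^{k_2}q\,d\gamma$. Since $\gamma(k)=g(k)+\lambda k$, it follows that
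$$
\Psi(k_2)-\Psi(k_1)\ge\int_{k_1}^{k_2}q\,dg\ge\Big(\min_{[k_1,k_2]}q\Big)\big[g(k_2)-g(k_1)\big].\qquad\square
$$

The next lemma is our tool for proving nonexistence when the endpoint is free.

**Lemma 5.2.** *Let $(U,\varepsilon)$ be a window with $U=[\bar k-\delta,\bar k+\delta]$. Suppose that $G$ is strictly increasing on $[\bar k-\delta,\bar k]$ and negative on $(\bar k,\bar k+\delta]$. Let $k$ be a global solution with $k(0)=\bar k$ and $k([0,\tau])\subset U$. Then either $k(t)>\bar k$ for all $t\in(0,\tau]$, or $k(t)\le\bar k-\varepsilon t$ for all $t\in[0,\tau]$.*

*Proof.* By continuity, it suffices to exclude a time $t_1\in(0,\tau]$ with $\bar k-\varepsilon t_1<k(t_1)\le\bar k$. Given such a time, define on $[0,t_1]$
$$
\tilde k(t)=\min\big\{\bar k,\ \max\{k(t),\ k(t_1)+\varepsilon(t_1-t)\}\big\}.
$$
This function lies between $k$ and $\bar k$ and has the same end values as $k$. Where $\tilde k=k$, the two derivatives agree a.e. Where $\tilde k\ne k$, the derivative of $\tilde k$ is a.e. $0$ or $-\varepsilon$, so the term $\Delta$ vanishes for $\tilde k$; moreover $G(\tilde k)>G(k)$ there.

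By Lemma 4.4, $k$ is extremal on $[0,t_1]$. So (3.2) forces $\tilde k=k$. But $\tilde k$ equals $\bar k\in D$ near $t=0$, which contradicts the purity of $k$. $\square$

**Theorem 5.3.** *Let $\phi$ be strictly increasing and satisfy* (A1). *The following statements are equivalent.*

(i) *The function $\phi(k)-(\sigma+\lambda)k$ is nondecreasing on every subinterval of $(0,\infty)$ on which $\phi(k)>\sigma k$.*

(ii) *For every continuous nondecreasing $\omega$, every instance of $(GP)$ has a global solution.*

(iii) *For every continuous strictly increasing $\omega$, every free-endpoint instance with $T<\infty$ has a global solution.*

*Proof.* If (i) holds, then $\Psi$ is nondecreasing on each component of $D$ by Lemma 5.1. So there is no chattering level, and (ii) follows from Theorem 4.6. Clearly, (ii) implies (iii).

Suppose that (i) fails. Then there are $0<k_1<k_2$ with $g(k_1)>g(k_2)$ and $\gamma>0$ on $[k_1,k_2]$. Let $\bar k$ be the largest maximum point of $g$ on this interval, and put $y=\phi(\bar k)$. Note that $\bar k<k_2$ and $0<\gamma(\bar k)<y$. Choose positive numbers $\delta<\min\{\bar k,k_2-\bar k\}$ and $\varepsilon$ such that
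$$
0<\gamma(k)-v<\min\{\phi(k),y\}\qquad\text{for }k\in U:=[\bar k-\delta,\bar k+\delta],\ |v|\le\varepsilon. \tag{5.1}
$$
Fix $T>0$ so small that all arcs starting from $\bar k$ stay in $U$ on $[0,T]$.

Let $\chi$ be a continuous, strictly increasing function on $[0,y]$ with $\chi(\phi(k))=k-\bar k$ for $k\in[\bar k-\delta,\bar k]$. For $N>0$, define the continuous, strictly increasing utility
$$
\omega(c)=\begin{cases}c\,e^{N\chi(c)}&\text{if }0\le c\le y,\\ (c+y)/2&\text{if }c\ge y.\end{cases}
$$
For $k\in U$ and $c\in[0,\phi(k)]$ we have
$$
\omega(c)\le c\,e^{N\min\{k-\bar k,0\}},
$$
with equality exactly at $c=0$ and $c=\min\{\phi(k),y\}$. Together with (5.1), this shows that $(U,\varepsilon)$ is a window for every $N$, and that
$$
q(k)=e^{N\min\{k-\bar k,0\}},\qquad\ell(k)=q(k)\gamma(k)\qquad(k\in U).
$$

On $(\bar k,\bar k+\delta]$ we get $G=g-g(\bar k)<0$. On $[\bar k-\delta,\bar k)$, since $\phi$ is increasing, the lower right Dini derivative of $G$ is at least
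$$
q(k)\big[N\gamma(k)-\sigma-\lambda\big].
$$
This is positive for large $N$, so Lemma 5.2 applies. We also take $N$ so large that
$$
\frac{y}{N\varepsilon}<\gamma(\bar k)\int_0^Te^{-\lambda t}dt=\widehat J(\bar k). \tag{5.2}
$$

Suppose that the free-endpoint instance with $k_0=\bar k$ has a global solution $k$. If $k>\bar k$ on $(0,T]$, then (3.2) gives $J(k)<\widehat J(\bar k)$. Otherwise $k(t)\le\bar k-\varepsilon t$ on $[0,T]$. In that case $L(k,\dot k)\le ye^{-N\varepsilon t}$, and (5.2) again gives $J(k)<\widehat J(\bar k)$. Both conclusions contradict Lemma 4.4. Hence (iii) fails. $\square$

**Corollary 5.4.** *Let $\phi(k)=Ak$ with $A>0$.*

(a) *If $A\ge\sigma+\lambda$ or $A\le\sigma$, then every instance is solvable for every continuous nondecreasing utility.*

(b) *If $\sigma<A<\sigma+\lambda$, then there is a continuous strictly increasing utility for which some finite horizon free-endpoint instance has no solution.*

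(c) *If $A>\sigma+\lambda$ and $\omega$ is continuous and strictly increasing, then every finite horizon free-endpoint instance has a solution whose capital path is first nondecreasing and then nonincreasing. The first phase may be absent.*

*Proof.* Parts (a) and (b) are Theorem 5.3 for linear $\phi$. Part (c) follows from Lemma 5.1 and Theorem 4.7. $\square$

In the range $\sigma<A<\sigma+\lambda$, existence also fails on the infinite horizon, as a simple utility shows.

**Example 5.5.** Let $\phi(k)=Ak$ with $\sigma<A<\sigma+\lambda$. Take
$$
\omega(c)=\min\{c,1\}^N,\qquad N>\frac{\lambda}{A-\sigma},\qquad k_0=\bar k=\frac1A,\qquad T=\infty .
$$
With $p(k)=\min\{Ak,1\}^{N-1}$, one has $\omega(c)\le p(k)c$ for $0\le c\le Ak$. Integrating by parts, and using $\int_{\bar k}^kp\,dx\ge-\bar k$ for the boundary term, we obtain
$$
J(k)\le\int_0^\infty e^{-\lambda t}\Phi(k(t))\,dt,\qquad \Phi(k):=(A-\sigma)kp(k)-\lambda\int_{\bar k}^kp(x)\,dx .
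$$
For $0<k<\bar k$ we have $\Phi'=p\,[N(A-\sigma)-\lambda]>0$. For $k>\bar k$ we have $\Phi'=A-\sigma-\lambda<0$. So every nonconstant arc satisfies $J(k)<\Phi(\bar k)/\lambda=\widehat J(\bar k)$. The constant arc satisfies the same inequality, because $\gamma(\bar k)^N<\gamma(\bar k)$. By Lemma 4.4, there is no global solution.

For the values $A=0.045$, $\sigma=0.015$ and $\lambda=0.034$ used in [12, Figure 4.1], one can take $N=2$.

We next fix the utility and let the technology vary.

**Theorem 5.6.** *Let $\lambda>0$, and let $\omega$ be continuous and nondecreasing. Then every free-endpoint instance is solvable for every $\phi$ satisfying* (A1) *if and only if $\omega$ is concave. If $\omega$ is not concave, there are $A,y>0$ such that the free-endpoint instance with $\phi(k)=\min\{Ak,y\}$ and $k_0=y/A$ has no solution for any sufficiently large $T\le\infty$.*

*Proof.* If $\omega$ is concave, then $D=\emptyset$ and Theorem 4.6 applies.

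Suppose that $\omega$ is not concave. For some $y'>0$, the set $\{\widehat\omega_{y'}>\omega\}$ has a component $(c_1,y)$. The affine function that agrees with $\omega$ at $c_1$ and $y$ majorizes $\omega$ on $[0,y]$, and it equals $\widehat\omega_y$ on $[c_1,y]$. Denote its slope by $\bar q$.

Choose $A>\sigma+\lambda$ with $y(1-\sigma/A)>c_1$. Put $\phi(k)=\min\{Ak,y\}$ and $\bar k=y/A$. Then $\bar k\in D$ and $q(\bar k)=\bar q>0$. Moreover, $\bar k$ is the only maximum point of $g$.

Just to the right of $\bar k$ we have $G=\bar q\,[g-g(\bar k)]<0$. Just to the left, $G$ is strictly increasing by Lemma 5.1. So there is a window $(U,\varepsilon)$ as in Lemma 5.2. Fix $\tau>0$ such that all arcs from $\bar k$ stay in $U$ on $[0,\tau]$.

Let $T\ge\tau$, and suppose that $k$ is a global solution. Consumption never exceeds $y$. So the affine majorant and an integration by parts give, for every finite $t_2\le T$,
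$$
\int_0^{t_2}e^{-\lambda t}\big[L(k,\dot k)-\ell(\bar k)\big]dt\le\bar q\int_0^{t_2}e^{-\lambda t}\big[g(k)-g(\bar k)\big]dt-\bar q\,e^{-\lambda t_2}\big[k(t_2)-\bar k\big]. \tag{5.3}
$$

Suppose first that $k>\bar k$ on $(0,\tau]$. Replace $k$ by the constant $\bar k$ up to its first return to $\bar k$, or up to $T$ if it never returns. By (5.3) and the purity of $k$, this strictly increases $\widehat J$, contrary to Lemma 4.4.

Hence $k(t)\le\bar k-\varepsilon t$ on $[0,\tau]$. Letting $t_2$ tend to $T$ in (5.3), we get
$$
J(k)-\widehat J(\bar k)\le-\bar q\,(A-\sigma-\lambda)\,\varepsilon\int_0^\tau te^{-\lambda t}dt+\bar q\,\bar k\,e^{-\lambda T}.
$$
The right-hand side is negative for all large $T$, including $T=\infty$. This again contradicts Lemma 4.4. $\square$

For a neoclassical technology and an S-shaped utility whose threshold does not exceed modified golden rule output, the criterion reduces to one inequality.

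**Corollary 5.7.** *Let $\phi$ be strictly increasing and strictly concave, and suppose that $g$ attains its maximum at $k^*>0$. Let $\omega$ be continuous and nondecreasing with $\omega(0)=0$. Assume that there are $\hat q>0$ and $\hat c\in(0,\phi(k^*)]$ such that*

- *$\omega(c)\le\hat qc$ for all $c\ge0$, with strict inequality on $(0,\hat c)$ and equality at $\hat c$;*
- *$\omega$ is concave on $[\hat c,\infty)$.*

*Then all instances of $(GP)$, including those with terminal constraints, are solvable if and only if $\hat c\le\phi(k^*)-\sigma k^*$.*

*Proof.* By Lemma 5.1, $\Psi$ is strictly increasing on each interval contained in $D\cap(0,k^*]$. For $k\ge k^*$, the majorant $\widehat\omega_{\phi(k)}$ equals $\hat qc$ on $[0,\hat c]$ and equals $\omega$ on $[\hat c,\phi(k)]$. Such a $k$ therefore belongs to $D$ exactly when $0<\gamma(k)<\hat c$. On each interval contained in $D\cap[k^*,\infty)$, the function $\Psi-\hat qg$ is constant, so $\Psi$ is strictly decreasing.

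By Remark 3.4, the only possible chattering level is $k^*$, and it is one exactly when $k^*\in D$. Since $g(k^*)>g(0)\ge0$, we have $\gamma(k^*)>0$. So $k^*\in D$ means $\gamma(k^*)<\hat c$. It remains to apply Theorem 4.6. $\square$

**Remark 5.8.** These results give an economic reason for the difference between weak and strong economies anticipated in [12]. In a strong AK economy, a planner who maintains the stock by alternating between two consumption rates would do better to hold a slightly larger stock for a while. No level attracts chattering, and an optimal plan exists for every continuous nondecreasing utility.

In a weak economy with $A>\sigma$, impatience pushes the stock down. A threshold in utility can push it up, because output must be large enough to reach the threshold. Where the two forces balance, the planner may want both a constant stock and a fluctuating consumption rate, and no plan provides both. If $A\le\sigma$, no stock can be maintained with positive consumption, so this conflict cannot arise.

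Our arguments use the time invariance of the technology and the presence of a single capital good. With technical progress, changing the speed of an arc changes the technology available along it. With several capital goods, mixing may alter the direction of motion as well as its speed. Finding an exact existence criterion in either setting is left open.
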